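# The optimal shift in the single-step HSS method and the number of Hermitian solves for convection–diffusion problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Non-Hermitian matrix; SHSS method; Optimal parameter; Convection–diffusion equation; Lower bound

## Abstract

The single-step HSS (SHSS) method treats a non-Hermitian positive definite matrix $A=H+S$ by solving only with $\alpha I+H$. This paper studies what the shift $\alpha$ can achieve when the method is accelerated. The choice $\alpha=\sigma_{\min}(A)$ is shown to minimize the condition number of the symmetrically preconditioned matrix up to a factor $2\sqrt2$, provided $H^{-1}S$ has an eigenvalue of modulus at most one.

For centered differences with Péclet number $P$, mesh size $h$ and a Lipschitz flow without recirculation, $k\le\min(P,1/h)$ solves with one shift reduce the error by a factor $C\exp(-ck^2/P)$ in the norm of the preconditioner. For uniform flow in a square and $k\le c\min(P,1/h)$, this is optimal up to the constants among all methods that linearly combine $k$ solves with arbitrary complex shifts and up to $1/(8h)$ products with $H$ and $S$. On fine meshes, the unshifted Concus–Golub–Widlund method needs a higher power of $P$. For differential operators whose streamlines are closed with a Lipschitz period, two shifts give $\sqrt P$ solves up to logarithmic factors.

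## 1. Introduction

We consider the system of linear equations

$$Ax=b,\qquad A=H+S,\qquad H=\tfrac12(A+A^*),\quad S=\tfrac12(A-A^*), \tag{1.1}$$

where $H$ is positive definite. The HSS method [1] alternates between solves with $\alpha I+H$ and $\alpha I+S$. To avoid the second solve, Li and Wu [2] proposed the following iteration.

**The SHSS method.** For $k=0,1,\ldots$, compute

$$M_\alpha x^{(k+1)}=(\alpha I-S)x^{(k)}+b,\qquad M_\alpha=\alpha I+H. \tag{1.2}$$

Their bound on its spectral radius is smallest at $\alpha=\|S\|^2/\lambda_{\min}(H)$. They also observed that much smaller shifts often work well, and they left the optimal parameter undetermined.

The main competitors of (1.2) use no shift. The Concus–Golub–Widlund (CGW) method [3,4] and Rapoport's method [5] need $O(1+\rho(H^{-1}S))$ solves with $H$ per digit; see [6–8] for recent work. The same quantity governs the bounds for Hermitian preconditioning in [9]. For convection–diffusion equations it is proportional to the Péclet number $P$.

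The idea that a shift can improve a self-adjoint preconditioner is not new. The closest earlier work is that of Manteuffel and Otto [10], who studied the choice of the zero-order term for model problems. In fluid computations, $1/\alpha$ is the time step of Stokes preconditioning, which is tuned numerically [11].

This paper asks which shift should be used, and how many Hermitian solves are needed when the shifts and the acceleration are chosen as well as possible. Section 2 identifies $\sigma_{\min}(A)$ as a nearly optimal shift for the condition number. It also gives a two-shift method for certain problems with singular $S$.

Section 3 treats flows without recirculation. It shows that

$$k\asymp\sqrt{P\ln(1/\varepsilon)}$$

solves suffice for relative accuracy $\varepsilon$ in the norm of the preconditioner, when $\varepsilon$ is small and $k\le c\min(P,1/h)$. For uniform flow this number is also necessary for the span methods defined there, and the CGW method does not attain it.

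Several tools are borrowed. Exponential weights are classical for convection-dominated equations [12,13]. The two-shift preconditioner has the additive form of [14]. The annihilator in Theorem 3.2 adapts a multiplier technique from the theory of Müntz systems; see [15], which also contains the Bernstein inequalities used below.

Throughout, $x_*=A^{-1}b$, the initial guess is zero, and arithmetic is exact. We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_M=(x^*Mx)^{1/2}$, with the same notation for induced norms. The positive constants $c$ and $C$ may change from line to line.

## 2. Convergence analysis

For $\alpha\ge0$, put

$$\kappa(\alpha)=\operatorname{cond}_2(M_\alpha^{-1/2}AM_\alpha^{-1/2}),\qquad \gamma(\alpha)=\rho(M_\alpha^{-1}S),\qquad \mu=\sigma_{\min}(A).$$

We first accelerate (1.2) by applying CGNE, the error-minimizing conjugate gradient method for the normal equations, to the preconditioned system. After $j$ steps it has used $2j$ solves with $M_\alpha$ and $2j$ products with $A$ or $A^*$, and [16]

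$$\|x^{(j)}-x_*\|_{M_\alpha}\le2\left(\frac{\kappa(\alpha)-1}{\kappa(\alpha)+1}\right)^j\|x_*\|_{M_\alpha}. \tag{2.1}$$

**Theorem 2.1.** *Let $H$ be positive definite, and let $\gamma_{\min}$ be the smallest modulus of an eigenvalue of $H^{-1}S$. Then*

$$\kappa(\alpha)\le(1+\alpha/\mu)(1+\gamma(\alpha)). \tag{2.2}$$

*Moreover,*

(i) *$\kappa(\mu)\le2\kappa(\alpha)$ for all $\alpha\ge\mu$;*

(ii) *$\kappa(\mu)\le2\sqrt{1+\gamma_{\min}^2}\,\kappa(\alpha)$ for all $0\le\alpha\le\mu$.*

**Proof.** Write $\kappa=uw$, where

$$u(\alpha)=\max_{x,y\ne0}\frac{|y^*Ax|}{\|x\|_{M_\alpha}\|y\|_{M_\alpha}},\qquad w(\alpha)=\max_{x,y\ne0}\frac{|y^*A^{-1}x|}{\|x\|_{M_\alpha^{-1}}\|y\|_{M_\alpha^{-1}}}.$$

Since $M_\alpha$ increases and $M_\alpha/\alpha$ decreases with $\alpha$, the function $u$ is nonincreasing, while $\alpha u$ and $w$ are nondecreasing. We also have

$$u(\alpha)\le1+\gamma(\alpha),\qquad w(\alpha)\ge\alpha/\mu,\qquad w(0)=(1+\gamma_{\min}^2)^{-1/2}\le1.$$

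The identities $A^{-*}HA^{-1}=A^{-1}HA^{-*}=\frac12(A^{-1}+A^{-*})$ show that $H^{1/2}A^{-1}$ and $A^{-1}H^{1/2}$ have norm at most $\mu^{-1/2}$.

Let $Z=[H^{1/2},\sqrt\alpha I]$ and $r=\sqrt{\alpha/\mu}$. Then $M_\alpha=ZZ^*$, so $w(\alpha)=\|Z^*A^{-1}Z\|$. The four blocks of this matrix have norms at most $1,r,r,r^2$. Hence $w(\alpha)\le1+r^2$. This proves (2.2) and gives $\kappa(\mu)\le2u(\mu)$.

For $\alpha\ge\mu$ we have $\kappa(\alpha)\ge\alpha u(\alpha)/\mu\ge u(\mu)$. For $\alpha\le\mu$ we have $\kappa(\alpha)\ge u(\mu)w(0)$. These give (i) and (ii). □

For lower bounds we use the following known fact; cf. [17].

**Lemma 2.1.** *Let $X$ be normal in some inner product, with eigenvalues $z_l$. Suppose that $|q(0)|\le\Lambda\max_l|q(z_l)|$ for all polynomials $q$ of degree at most $k$. Then there is a unit vector $x$ such that $q(X)x$ has norm at least $1/\Lambda$ for all such $q$ with $q(0)=1$.*

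**Proof.** By the Hahn–Banach theorem, $q(0)=\sum c_lq(z_l)$ with $\sum|c_l|\le\Lambda$. Take $|x_l|^2$ proportional to $|c_l|$ in an orthonormal eigenbasis, and apply the Cauchy–Schwarz inequality. □

Convection–diffusion matrices have their field of values in a parabola:

$$|x^*Sx|^2\le\beta\,(x^*Hx)(x^*x)\qquad\text{for all }x. \tag{2.3}$$

**Corollary 2.1.** *Let (2.3) hold and $0<\varepsilon<1/2$. With $\alpha=\mu$, CGNE reaches relative error $\varepsilon$ in the $M_\mu$-norm after at most*

$$\bigl(2+\sqrt{\beta/\mu}\bigr)\ln(2/\varepsilon)+2$$

*solves and as many products with $S$. Conversely, let a method start from $b$ and use linear combinations, arbitrary functions of $H$, and $k$ products with $S$. If it reaches this accuracy for all systems with the given $\beta$ and $\mu$, then*

$$k+1\ge\sqrt{\beta/\mu}\,\ln\frac1{2\varepsilon}.$$

**Proof.** By (2.3), $\gamma(\alpha)\le\frac12\sqrt{\beta/\alpha}$. The first claim follows from (2.1) and (2.2).

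For the second, take $H=\mu I$ and $S=\mathrm i\operatorname{diag}(t_l)$, where the $t_l$ form a fine grid in $[-\sqrt{\beta\mu},\sqrt{\beta\mu}]$ containing zero. The error is $q(A)x_*$ with $\deg q\le k+1$ and $q(0)=1$. Bernstein's bound for the growth of a polynomial off a segment allows $\Lambda=2\exp((k+1)\sqrt{\mu/\beta})$ in Lemma 2.1. □

Some remarks on these results follow.

- The two bounds in Corollary 2.1 have the same leading constant as $\beta/\mu\to\infty$ and $\varepsilon\to0$.
- For the preconditioner $\alpha V+H$ with $V$ Hermitian positive definite, apply the results to $V^{-1/2}AV^{-1/2}$.
- If $Sy=0$ and $\|y\|=1$, then $\mu\le\|y\|_H^2$. Indeed, $x=A^{-1}y$ satisfies $1=y^*Hx\le\|y\|_H\,\mu^{-1/2}$. A smooth null vector of $S$ therefore keeps $\mu$ bounded however large $S$ is. This happens for closed streamlines.

In the last situation a second shift helps.

**Theorem 2.2.** *Let (2.3) hold, $H\ge\lambda I$ and $\omega\ge\lambda>0$. Suppose that the nonzero spectrum of $S$ has modulus at least $\omega$, and that*

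$$\|e^{tS}\|_H\le c_0(1+\omega|t|),\qquad t\in\mathbb R. \tag{2.4}$$

*For $0<\varepsilon<1$ put $\ell=\ln(3\omega/(\lambda\varepsilon))$. Then relative error $\varepsilon$ in the $H$-norm can be reached with at most $C(1+\sqrt{\beta/\omega})\ell^{15}$ operations, each a solve with $H$ or $\omega I+H$ or a product with $H$ or $S$. The constant $C$ depends only on $c_0$.*

**Proof.** Scale the system so that $\omega=1$. Let $m=\lceil2\ell\rceil$ and

$$M=I+H,\qquad R=(I+A)^{-1},\qquad Y=I-R,\qquad B=R^mH^{-1}(R^*)^m+I.$$

Then $\|Rf\|_M\le\|f\|_{M^{-1}}$, $\|R\|\le1$ and $I\le B\le2\lambda^{-1}I$. System (1.1) is equivalent to $Yx=Rb$. We show that $B$ is a good preconditioner for $Y$, using

$$\|u\|_{B^{-1}}^2=\min\{\|a\|_H^2+\|z\|^2:\ u=R^ma+z\}. \tag{2.5}$$

*Coercivity.* Put $a=Ru$. Then $Yu=Aa=u-a$, so

$$\operatorname{Re}u^*Yu=\|a\|_H^2+\|u-a\|^2.$$

Telescoping gives $\|u-R^ma\|\le(m+1)\|u-a\|$. By (2.5),

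$$\operatorname{Re}u^*Yu\ge(m+1)^{-2}\|u\|_{B^{-1}}^2. \tag{2.6}$$

*Boundedness.* Let $\Pi$ be the orthogonal projector onto $\ker S$. Fix a Schwartz function $f$ with integral one and Fourier transform supported in $(-1,1)$. Then $\Pi=\int f(t)e^{tS}dt$, so $\|\Pi\|_H\le C$ by (2.4).

Let $R_0=(I+S)^{-1}$. Its $j$th power is the average of $e^{-tS}$ against a gamma density of mean $j$, so $\|R_0^j\|_H\le c_0(1+j)$. Also $\|R_0^m-\Pi\|\le2^{-m/2}\le\sqrt\lambda$. From

$$R^m-R_0^m=-\sum_{j=1}^mR^{m-j}RHR_0^j,\qquad\|RHy\|\le\|y\|_H,$$

we get $\|(R^m-\Pi)a\|\le Cm^2\|a\|_H$. By (2.5), every $u$ therefore splits as $u_0+u_1$ with $Su_0=0$ and

$$[u]:=(\|u_0\|_H^2+\|u_1\|^2)^{1/2}\le Cm^2\|u\|_{B^{-1}}.$$

Split $y$ in the same way. Since $Au_0=Hu_0$ and $A^*y_0=Hy_0$,

$$y^*Yu=y_0^*Hu_0+y_1^*u_1-(Hy_0-y_1)^*R(Hu_0-u_1).$$

As $\|Hu_0-u_1\|_{M^{-1}}\le[u]$, it follows that

$$|y^*Yu|\le2[u][y]\le Cm^4\|u\|_{B^{-1}}\|y\|_{B^{-1}}. \tag{2.7}$$

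*The iteration.* By (2.6) and (2.7), for a suitable $\tau\asymp m^{-10}$ the step

$$x\leftarrow x+\tau B(Rb-Yx)$$

contracts the $B^{-1}$-norm of the error by $1-cm^{-12}$. Perform $C\ell^{13}$ steps, and then set $x\leftarrow R(x+b)$. This last operation replaces the error $e$ by $Re$, and $\|Re\|_H\le\|e\|$. Since $\|x_*\|\le\lambda^{-1/2}\|x_*\|_H$, the relative error in the $H$-norm is at most $\varepsilon/2$.

In total, $R$ and $R^*$ are applied $O(\ell^{14})$ times. Compute each application by CGNE with preconditioner $M$, to relative accuracy $\delta$ in the $M$-norm. Applying (2.2) to $I+A$ with zero shift, this costs $O((1+\sqrt\beta)\ln(2/\delta))$ solves. Each outer step is then perturbed by at most

$$Cm\delta\lambda^{-3/2}(\|x-x_*\|+\|x_*\|_H).$$

With $\delta=e^{-C\ell}$ and $C$ large, the contraction persists with $c/2$ in place of $c$, and the final relative error is at most $\varepsilon$. □

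This proof also applies in a Hilbert space, with $H$ self-adjoint, $S$ skew-adjoint, and $D(H^{1/2})\subset D(S)$ invariant under $e^{tS}$. There $H$ and $A$ map $D(H^{1/2})$ to its dual, and $R$ exists by the Lax–Milgram lemma.

## 3. Convection–diffusion equations

Consider the operator

$$-\Delta+P\bigl(v\cdot\nabla+\tfrac12\operatorname{div}v\bigr),\qquad P\ge1, \tag{3.1}$$

on a bounded domain $\Omega\subset\mathbb R^d$ with zero Dirichlet conditions. Vectors are functions on $\Omega\cap h\mathbb Z^d$, extended by zero. For a grid point $p$ and a direction $j$, write $x_\pm=x_{p\pm he_j}$ and $v_\pm=v_j(p\pm\frac h2e_j)$. Centered differences give

$$(Hx)_p=\frac1{h^2}\sum_j(2x_p-x_+-x_-),\qquad(Sx)_p=\frac P{2h}\sum_j(v_+x_+-v_-x_-). \tag{3.2}$$

We say that a real field $v\in W^{1,\infty}(\mathbb R^d)^d$ has *no recirculation* if

$$v\cdot\nabla\phi\ge1\ \text{ on }\Omega\quad\text{for some real }\phi\in W^{2,\infty}(\mathbb R^d). \tag{3.3}$$

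This is the standard way to express that every trajectory leaves the domain [12,13].

**Theorem 3.1.** *Let (3.2) and (3.3) hold. There are positive constants $\vartheta,c,C$, depending only on $d$, $\|v\|_{W^{1,\infty}}$ and $\|\phi\|_{W^{2,\infty}}$, with the following property. If $1\le k\le\min(P,1/h)$ and $\alpha=\vartheta^2k^2$, then some polynomial $q$ of degree at most $k$ with $q(0)=1$ satisfies*

$$\|q(M_\alpha^{-1}A)\|_{M_\alpha}\le C\exp(-ck^2/P). \tag{3.4}$$

**Proof.** We shall fix a small $\delta<1$, then a large $K\ge1$, and finally $\vartheta\le\delta$. Put

$$M=M_\alpha,\qquad a=\alpha/K,\qquad L=a/P,\qquad\Gamma=P/\sqrt\alpha\ge1.$$

If $a<1$ or $k<\Gamma$, then $k^2/P$ is bounded and we take $q=1$. Otherwise $1\le\sqrt a\le\delta\min(P,1/h)$, so that

$$h\le\delta,\qquad ah^2\le\delta^2,\qquad L\le\delta\sqrt a,\qquad Lh\le\delta^2. \tag{3.5}$$

Let $D=\operatorname{diag}(e^{L\phi(p)})$, and write $\tilde X=D^{-1}XD$ for any matrix $X$. Set $E=\tilde H-H$ and $N^2=\|x\|_H^2+a\|x\|^2$. Then $\|x\|_M^2/K\le N^2\le\|x\|_M^2$.

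*Weighted estimates.* With $\theta_\pm=L(\phi(p\pm he_j)-\phi(p))$,

$$(Ex)_p=-\frac1{h^2}\sum_{j,\pm}(e^{\theta_\pm}-1)x_\pm,\qquad(\tilde Sx)_p=\frac P{2h}\sum_j(v_+e^{\theta_+}x_+-v_-e^{\theta_-}x_-).$$

Insert $x_\pm=x_p+(x_\pm-x_p)$ and use

$$|\theta_\pm|\le CLh,\qquad|e^{\theta_+}+e^{\theta_-}-2|\le C(L+L^2)h^2,\qquad|v_+e^{\theta_+}-v_-e^{\theta_-}|\le C(1+L)h.$$

Since $1+L\le2\sqrt a$, and $E^*$ is obtained by changing the sign of $\phi$, this gives

$$\|Ex\|+\|E^*x\|\le CLN,\qquad\|\tilde Sx\|\le CPN,\qquad\|\tilde Ax\|_{M^{-1}}\le C\Gamma N. \tag{3.6}$$

Next,

$$\operatorname{Re}x^*\tilde Sx=\frac P{2h}\sum_{p,j}v_+\sinh\theta_+\,\bigl(|x_p|^2+|x_+|^2-|x_+-x_p|^2\bigr),$$

where $p$ runs over $h\mathbb Z^d$. At either end of an edge,

$$v_+\sinh\theta_+=Lh\bigl(v_j\partial_j\phi+O(h+L^2h^2)\bigr).$$

Hence, by (3.5),

$$\operatorname{Re}x^*\tilde Sx=a\sum_p(v\cdot\nabla\phi)(p)|x_p|^2+O(\delta N^2).$$

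Also $|x^*Ex|\le CLN^2/\sqrt a\le C\delta N^2$. By (3.3), we can fix $\delta$, independently of $K$, so that

$$\tfrac12N^2\le\operatorname{Re}x^*\tilde Ax\le CN^2. \tag{3.7}$$

*The field of values.* The weighted preconditioner $\tilde M=M+E$ is no longer Hermitian. However, (3.6) gives

$$\|M^{-1/2}EM^{-1/2}\|\le CL/\sqrt\alpha=C/(K\Gamma)\le\tfrac12$$

for large $K$. We have

$$x^*M\tilde M^{-1}\tilde Ax=x^*\tilde Ax-x^*E\tilde M^{-1}\tilde Ax,$$

and the last term is at most

$$2\|E^*x\|_{M^{-1}}\|\tilde Ax\|_{M^{-1}}\le\frac{CL\Gamma}{\sqrt\alpha}N^2=\frac CKN^2$$

in modulus. Fix $K$ so that this is at most $N^2/4$. By (3.6) and (3.7), the field of values of $\tilde M^{-1}\tilde A$ in the $M$-inner product lies in a rectangle

$$c_1\le\operatorname{Re}z\le C_1,\qquad|\operatorname{Im}z|\le C_1\Gamma,$$

where $c_1,C_1>0$ do not depend on $\vartheta$.

*The polynomial.* For a large constant $C_2\ge2C_1$, this rectangle lies in the ellipse with center $C_1$, horizontal semi-axis $C_1-c_1/2$ and vertical semi-axis $C_2\Gamma$. Its foci are $C_1\pm\mathrm if$, where $C_1\le f\le C_2\Gamma$. With $\mathcal T_k$ the Chebyshev polynomial, put

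$$q(z)=\mathcal T_k\Bigl(\frac{C_1-z}{\mathrm if}\Bigr)\Big/\mathcal T_k\Bigl(\frac{C_1}{\mathrm if}\Bigr).$$

Define $\tau_0,\tau_1$ by $f\sinh\tau_0=C_1$ and $f\sinh\tau_1=C_1-c_1/2$. Then $\tau_0-\tau_1\ge c/\Gamma$. Since $k\ge\Gamma$, on the ellipse

$$|q|\le\frac{\cosh k\tau_1}{\sinh k\tau_0}\le Ce^{-ck/\Gamma}.$$

The Crouzeix–Palencia theorem [18] bounds the norm of $q(X)$ by $1+\sqrt2$ times the maximum of $|q|$ on the field of values of $X$. The discrete product rule and $L^2\le\alpha$ give $\|D^{\pm1}\|_M\le Ce^{CL}$. Therefore

$$\|q(M^{-1}A)\|_M\le C\exp(CL-ck/\Gamma)\le C\exp\bigl((C\vartheta^2-c\vartheta)k^2/P\bigr).$$

A small enough $\vartheta$ gives (3.4). □

Some remarks on Theorem 3.1 follow.

- The polynomial is realized by the three-term Chebyshev acceleration of (1.2). The same bound holds for the $M_\alpha^{-1}$-norm of the residual of SHSS-preconditioned GMRES in the $M_\alpha$-inner product.
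- For small $\varepsilon$, accuracy $\varepsilon$ takes $O(\sqrt{P\ln(1/\varepsilon)})$ solves with $\alpha\asymp P\ln(1/\varepsilon)$, provided this number is at most $\min(P,1/h)$.
- In the $H$-norm, (3.4) acquires a factor $(1+\alpha/\lambda_{\min}(H))^{1/2}$. For domains in a fixed slab, this replaces $\ln(1/\varepsilon)$ by $\ln(P/\varepsilon)$.

We now show that the rate is optimal for the standard model problem.

**Example 1.** Let $\Omega=(0,1)\times(0,W)$ with $W$ a positive integer, $v=(1,0)$ and $h=1/n$. Condition (3.3) holds with $\phi(p)=2\sin p_1$, so the constants of Theorem 3.1 do not depend on $W$.

By a *span method* we mean any process that starts from $b$ and forms vectors by linear combinations, products with $H$ or $S$, and solves with nonsingular matrices $\alpha_jI+H$, $\alpha_j\in\mathbb C$. The coefficients and shifts may depend on $A$ and $b$ in any way. This class contains (1.2) with variable parameters and its Krylov accelerations.

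**Theorem 3.2.** *Consider Example 1 with $W=1$. There are absolute constants $c,C>0$ such that, for $1\le k\le c\min(P,n)$, some $b\ne0$ has the following property. Every vector $x$ formed by a span method with at most $k$ solves and at most $n/8$ products satisfies*

$$\|x-x_*\|_{M_\alpha}\ge c\exp(-Ck^2/P)\,\|x_*\|_{M_\alpha}\qquad\text{for all }\alpha\ge0. \tag{3.8}$$

**Proof.** Put $N=2000k$. We may assume $4N\le n$ and $4\pi N\le P$.

Expand all vectors in the orthonormal sine basis of the second coordinate. On mode $m$, the matrix $H$ acts as $T+t_mI$, where

$$T=h^{-2}\operatorname{tridiag}(-1,2,-1),\qquad t_m=4h^{-2}\sin^2(m\pi h/2).$$

We use the modes $N\le m<2N$. For these,

$$4N^2\le t_m\le4\pi^2N^2,\qquad t_{m+1}-t_m\ge8N.$$

*The solution.* Define $\nu_m>0$ by $s_m+\tau_m=t_m$, where

$$s_m=\frac Ph\sinh(\nu_mh),\qquad\tau_m=\frac4{h^2}\sinh^2\frac{\nu_mh}2.$$

Regard $T$ and $S$ also as difference operators on $\mathbb Z$. The sequence $y_m(i)=e^{-\nu_mih}$ satisfies $Ty_m=-\tau_my_m$ and $(T+S+t_m)y_m=0$. Moreover,

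$$\nu_m\le\sqrt{\tau_m}\le\min(t_m/P,\sqrt{t_m}). \tag{3.9}$$

As functions of $\nu$, we have $d\tau/ds\le2\nu/P\le1$ in this range. Hence $s_{m+1}-s_m\ge4N$ for consecutive modes in use.

Fix a smooth $\chi:[0,1]\to[0,1]$ that vanishes at the endpoints and equals one on $[1/8,7/8]$. Let $x_*$ have components $\chi(ih)y_m(i)$ for $N\le m<2N$, and no others. Put $b=Ax_*$. Then $b$ vanishes for $|i-n/2|\le n/4$, and (3.9) gives

$$\|x_*\|_{M_\alpha}^2\le C(\alpha+N^2)nN. \tag{3.10}$$

*What the method can compute.* Fix $m$. Let $\mathcal N_l$ be the kernel of $\prod_{j\le l}(\alpha_j+t_m+T)$ on sequences over $\mathbb Z$, with $\mathcal N_0=\{0\}$. We claim that after $l$ solves and $r$ products, the $m$th component of every computed vector agrees on $|i-n/2|\le n/4-r$ with an element of $\mathcal N_l$.

This holds for $b$ and is preserved by linear combinations. A product preserves $\mathcal N_l$ and shortens the window by one point at each end. For a solve, extend the right-hand side from the window to its element of $\mathcal N_l$, and extend the solution by the three-term recurrence. The extension lies in $\mathcal N_{l+1}$. This proves the claim.

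*Most modes are far from the shifts.* We may suppose that exactly $k$ solves are made. Put $d_{jm}=\alpha_j+s_m$. For each $j$, discard a mode $m_j$ that minimizes $|\operatorname{Re}d_{jm}|$. The other modes satisfy $|d_{jm}|\ge2N|m-m_j|$, so

$$\sum_{m\ne m_j}|d_{jm}|^{-1/2}\le3.$$

Thus at least $N-k-768k\ge N/2$ modes satisfy

$$\sum_{j=1}^k|d_{jm}|^{-1/2}\le\frac1{256}. \tag{3.11}$$

*An annihilator.* Let $F_r$ be the Fejér averaging operator on $\mathbb Z$. It has nonnegative symmetric weights of sum one, and radius $r-1$. At frequency $2\theta$, $|\theta|\le\pi/2$, its symbol satisfies

$$\frac{\sin^2r\theta}{r^2\sin^2\theta}\le\Bigl(1+\frac{r^2-1}3\sin^2\theta\Bigr)^{-1}. \tag{3.12}$$

Indeed, the function

$$r^2\csc^2r\theta-\csc^2\theta=\sum_{l=1}^{r-1}\csc^2(\theta+l\pi/r)$$

is even and convex for $|\theta|\le\pi/(2r)$, with value $(r^2-1)/3$ at zero. For other $\theta$, reduction modulo $\pi/r$ preserves $\csc^2r\theta$ and increases $\csc^2\theta$. This proves (3.12).

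For a mode satisfying (3.11), define

$$G=\prod_{j=1}^k\frac{\alpha_j+t_m+T}{d_{jm}}\,F_{r_j},\qquad r_j=\Bigl\lceil\sqrt{1+12n^2/|d_{jm}|}\,\Bigr\rceil.$$

This convolution has radius at most $k+4n\sum_j|d_{jm}|^{-1/2}\le n/32$, and it annihilates $\mathcal N_k$. Each fraction fixes $y_m$, and each $F_{r_j}$ multiplies $y_m$ by a number at least one. Hence $Gy_m=gy_m$ with $g\ge1$.

The symbol of the $j$th fraction has modulus at most

$$\Bigl(1+\frac{\tau_m}{|d_{jm}|}\Bigr)\Bigl(1+\frac{4n^2\sin^2\theta}{|d_{jm}|}\Bigr).$$

By (3.12), $F_{r_j}$ compensates for the second factor. Since $1+t^2\le e^t$ for $t\ge0$, (3.9) and (3.11) give

$$\|G\|_{\ell^2\to\ell^2}\le e^{\sqrt{\tau_m}}\le e^{t_m/P}.$$

Let $e_m$ be the $m$th component of $x_*-x$, restricted to $|i-n/2|\le n/8$. Then $Ge_m=gy_m$ on $|i-n/2|\le n/16$, so $\|e_m\|^2\ge cn\,e^{-4t_m/P}$. Summing over the modes satisfying (3.11),

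$$\|x-x_*\|_{M_\alpha}^2\ge c(\alpha+N^2)nN\,e^{-CN^2/P}.$$

Comparison with (3.10) proves (3.8). □

The next theorem shows that the unshifted Krylov methods are slower, even when their superlinear convergence is taken into account.

**Theorem 3.3.** *Consider Example 1 with $P$, $k$ and $W$ fixed. For all sufficiently small $h$ there is $b\ne0$ such that every $x$ in the Krylov space $\mathcal K_k(H^{-1}A,H^{-1}b)$ satisfies*

(i) *$\|x-x_*\|_H\ge\frac12\exp(-Ck^{5/3}/P)\|x_*\|_H$ if $W=1$;*

(ii) *$\|x-x_*\|_H\ge\frac12\exp(-4\pi k/P)\|x_*\|_H$ if $W\ge Ck$.*

*Here $C$ is an absolute constant.*

**Proof.** Suppose that a finite set $\Sigma$ meets every subinterval of $[-\Gamma,\Gamma]$ of length $c\Gamma/k$, where $c$ is a small absolute constant. We claim that

$$|f(\mathrm i)|\le2e^{2k/\Gamma}\max_\Sigma|f|\qquad\text{for all polynomials }f\text{ of degree at most }k. \tag{3.13}$$

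The trigonometric polynomial $g(\theta)=f(\Gamma\cos\theta)\sin^k\theta$ has degree at most $2k$, and zeros of order at least $k$ at $0$ and $\pi$. Taylor's formula and Bernstein's inequality give $|g(\theta)|\le(2e|\theta|)^k\|g\|_\infty$, and likewise near $\pi$. So $|g|$ attains its maximum at some $\theta_*\in[\frac1{2e},\pi-\frac1{2e}]$.

By Bernstein's inequality again, $|g|\ge\frac12\|g\|_\infty$ within $1/(4k)$ of $\theta_*$. The image of this interval under $\Gamma\cos\theta$ meets $\Sigma$, so $\|g\|_\infty\le2\max_\Sigma|f|$. If $\Gamma\cos\theta_0=\mathrm i$, then $|\sin\theta_0|\ge1$ and $|\operatorname{Im}\theta_0|\le1/\Gamma$. Thus $|f(\mathrm i)|\le|g(\theta_0)|\le e^{2k/\Gamma}\|g\|_\infty$, which proves (3.13).

The formula for the eigenvalues of a tridiagonal Toeplitz matrix shows that $H^{-1}S$ has the eigenvalues $\pm\mathrm it$, where

$$t=\frac{Ph\cos(j\pi h)}{\sqrt{\bigl(2+4\sin^2\frac{m\pi h}{2W}\bigr)^2-4\cos^2(j\pi h)}}\ \longrightarrow\ \frac P{2\pi\sqrt{j^2+m^2/W^2}}\qquad(h\to0),$$

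for $j,m\ge1$.

Let $W=1$ and $r\ge2$. The integers $j=\lfloor r\rfloor-1$ and $m=\lfloor\sqrt{r^2-j^2}\rfloor$ satisfy $|r-\sqrt{j^2+m^2}|\le Cr^{-1/2}$. Hence, for $\Gamma=P/(2\pi r_0)$ with $r_0\ge2$, the limiting values have gaps at most $C\Gamma r_0^{-3/2}$ in $[-\Gamma,\Gamma]$. We take $r_0$ to be a large multiple of $k^{2/3}$.

If $W\ge Ck$, take $\Gamma=P/(2\pi)$. The limiting values with $j=1$ are $\pm\Gamma\cos(\arctan(m/W))$, and their gaps are at most $\Gamma/W$.

In both cases finitely many values suffice, so (3.13) holds for the eigenvalues when $h$ is small. The matrix $H^{-1}A$ is normal in the $H$-inner product, and the error is $q(H^{-1}A)x_*$ with $\deg q\le k$ and $q(0)=1$. Apply (3.13) to $f(t)=q(1+\mathrm it)$ and use Lemma 2.1. □

Finally, Theorem 2.2 covers a class of recirculating flows.

**Corollary 3.1.** *Let $\Omega$ be smooth, and let $v\in C^1(\overline\Omega)^d$ be divergence-free and tangent to the boundary, with flow $\Phi_t$. Suppose that $\Phi_{\tau(p)}(p)=p$ on $\overline\Omega$ for a positive Lipschitz function $\tau$. Then the Dirichlet problem for the differential operator (3.1) can be solved to relative accuracy $\varepsilon\in(0,1)$ in $H_0^1(\Omega)$ with*

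$$O\bigl(\sqrt P\,\ln^{15}(3P/\varepsilon)\bigr)$$

*solves with $-\Delta$ and $\omega-\Delta$, where $\omega=2\pi P/\max\tau$. The number of products with $H$ and $S$ is of the same order, and the implied constant depends only on $\Omega$, $v$ and $\tau$.*

**Proof.** Condition (2.3) holds with $\beta=P^2\|v\|_\infty^2$, and $e^{tS}u=u\circ\Phi_{Pt}$. Every orbit has period at most $\max\tau$. Fourier expansion along the orbits therefore shows that the nonzero spectrum of $S$ has modulus at least $\omega$.

For every integer $j$ we have $\Phi_t(p)=\Phi_{t-j\tau(p)}(p)$. Choosing $j$ near $t/\tau(p)$ and differentiating gives $|D\Phi_t|\le C(1+|t|)$, which implies (2.4). Now apply Theorem 2.2. □

Table 1 compares the methods on Example 1. Its entries are proved bounds; no numerical experiments were performed.

**Table 1.** Hermitian solves for a fixed small accuracy, large $P$ and a fine mesh. The lower bounds hold in the $H$-norm for the worst right-hand side.

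| Method | Number of solves |
|---|---|
| SHSS, bound of [2] (Euclidean norm) | $O(P^2/h^2)$ |
| CGW or Rapoport, square | at least $cP^{3/5}$, at most $CP$ |
| CGW or Rapoport, $W\ge CP$ | of order $P$ |
| Accelerated SHSS, any $W$ | $O(\sqrt P)$ in the $M_\alpha$-norm, $O(\sqrt{P\ln P})$ in the $H$-norm |
| Any span method as in Theorem 3.2, square | at least $c\sqrt P$ |

The lower bounds of this section are proved for uniform flow only. Corollary 3.1 concerns the differential operator, and it carries over to a discretization when that discretization satisfies the hypotheses of Theorem 2.2 uniformly. Flows with separatrices are covered by Theorem 2.1 and Corollary 2.1, but we do not know whether $P^{1/2+o(1)}$ solves suffice for them.
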